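# A short proof of the Borsuk-Ulam lower bound for sign-rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sign-rank lower bound of Hatami, Hosseini, and Meng, in both its discrete and its spherical form. Each form follows by applying the classical Borsuk-Ulam theorem to one explicit map.

- For the Gap Hamming Distance problem, which distinguishes distance at most $k$ from distance at least $n-k$, the argument shows that the sign-rank is exactly $2k+1$. It uses no probabilistic embedding, simplicial complexes, or connectivity theorems. The original lower bound was $\Omega(k/\log(n/k))$, and Frick, Hosseini, and Vasileuski improved it to $(1-o(1))2k$.
- For large margin half-spaces in $\mathbb{R}^d$, a single finite sum shows that the sign-rank is exactly $d$, for every margin in $(0,1)$.

## 1 Introduction

Hatami, Hosseini, and Meng [HHM22] proved that a partial sign matrix can have margin close to $1$ and still require high dimension. Their theorem has a spherical form, for half-spaces with a margin, and a discrete form, for the Gap Hamming Distance problem. The discrete form takes most of the work, and it is the one that yields their applications to communication complexity and dimension reduction. We reprove both forms, and the simpler argument also gives a sharper result.

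*For all $k<n/2$, distinguishing Hamming distance at most $k$ from Hamming distance at least $n-k$ has sign-rank exactly $2k+1$.*

The proof in [HHM22] has two stages. It first establishes the spherical form by smoothing a realization over a net and applying the Borsuk-Ulam theorem. It then embeds the sphere in the cube with random hyperplanes. This requires a second net, an estimate on angles, a Chernoff bound, and a union bound, and it gives $\Omega(k/\log(n/k))$.

Frick, Hosseini, and Vasileuski [FHV26] gave two further proofs of the discrete form. Both attach a simplicial complex to the matrix and bound the sign-rank by means of its $\mathbb{Z}_2$-index.

- The first [FHV26, Section 4.1] is the simplest earlier proof that we know, and it gives $k+1$. It uses the connectivity of the $k$-skeleton of the cube and the theorem that a highly connected $\mathbb{Z}_2$-space receives an equivariant map from a sphere, and it transfers the resulting bound to the complex of the matrix.
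- The second gives $(1-O(\sqrt{\log k/k}))\,2k$. It uses a connectivity theorem for Vietoris-Rips complexes and two applications of the nerve lemma.

For $k$ linear in $n$, one can instead combine monochromatic rectangles with isoperimetry. That method gives no growing bound when $k=O(\sqrt n)$, so it does not prove the full theorem (see [FHV26, Section 1]).

Apart from the Borsuk-Ulam theorem, on which the proofs in [HHM22, FHV26] also rest, our proof uses two facts. A nonzero polynomial of degree at most $2k$ has at most $2k$ roots, and a path of length at most $2k$ stays within distance $k$ of a middle vertex. To our knowledge, the exact value $2k+1$ is new.

The ingredients have precedents. Applying Borsuk-Ulam to a weighted sum of the vectors of a realization is the idea of [HHM22]. Sign patterns of polynomials are the standard way to prove Gale's lemma [Gal56], which Bárány [Bár78] combined with Borsuk-Ulam to prove Kneser's conjecture; see [Mat03, Section 3.5]. Averaging a function on the cube over a common threshold is the Lovász extension [Lov83]. Monotone paths in faces of the cube also appear in recent work on Norine's antipodal colouring conjecture [WY26, Dja26].

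### 1.1 Notation

We write $\mathbf{S}^{d-1}$ for the unit sphere of $\mathbb{R}^d$ and $d_H$ for the Hamming distance on $\{-1,1\}^n$, so that $\langle x,y\rangle=n-2d_H(x,y)$. Let $\operatorname{sgn}(a)=1$ for $a\ge0$ and $\operatorname{sgn}(a)=-1$ for $a<0$. Logarithms are in base $2$.

### 1.2 Background

A *partial sign matrix* has entries in $\{-1,1,*\}$. The entries other than $*$ are called *valid*.

**Definition 1.1** (Sign-rank and margin)**.** *A realization of a partial sign matrix $A_{\mathcal X\times\mathcal Y}$ in $\mathbb{R}^r$ is a pair of maps $\phi:\mathcal X\to\mathbb{R}^r$ and $\psi:\mathcal Y\to\mathbb{R}^r$ such that*

$$A(x,y)\,\langle\phi(x),\psi(y)\rangle>0\qquad\text{for all valid }(x,y).$$

*The sign-rank $\mathbf{rk}_\pm(A)$ is the least $r\ge1$ for which a realization exists. The margin $\mathrm m(A)$ is the supremum, over realizations by unit vectors, of the infimum of $|\langle\phi(x),\psi(y)\rangle|$ over valid $(x,y)$.*

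A realization can be padded with zero coordinates. To prove $\mathbf{rk}_\pm(A)>r$, it therefore suffices to exclude realizations in $\mathbb{R}^r$. The following is the only result that our sign-rank bounds cite.

**Theorem 1.2** (Borsuk-Ulam; see [Mat03, Theorem 2.1.1])**.** *If $F:\mathbf{S}^r\to\mathbb{R}^r$ is continuous, then $F(u)=F(-u)$ for some $u\in\mathbf{S}^r$.*

### 1.3 Communication complexity

Let $\mathrm R(A)$ be the communication complexity of $A$ with shared randomness and error at most $1/3$, where the transcript and the shared randomness determine the output. Let $\mathrm U(A)$ be its communication complexity with private randomness and error strictly below $1/2$. Paturi and Simon [PS86] showed that

$$\mathrm U(A)=\log\mathbf{rk}_\pm(A)\pm O(1).\tag{1}$$

This extends to finite partial matrices by minimizing over completions.

**Definition 1.3.** *Let $\varepsilon\in(0,1)$ and $n\in\mathbb N$, and let $k:=\lceil\varepsilon n/2\rceil-1$ be the largest integer below $\varepsilon n/2$. For $x,y\in\{-1,1\}^n$, set*

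$$\mathrm{GHD}^n_{1-\varepsilon}(x,y)=\begin{cases}1& d_H(x,y)\le k\\-1& d_H(-x,y)\le k\\ *&\text{otherwise.}\end{cases}$$

The first two conditions are equivalent to $\langle x,y\rangle>(1-\varepsilon)n$ and $\langle x,y\rangle<-(1-\varepsilon)n$, so this is the matrix of [HHM22]. Every integer $0\le k<n/2$ arises from some $\varepsilon$. Since $k<\varepsilon n/2\le k+1$, we have

$$\varepsilon n/2\le 2k+1\le\lceil\varepsilon n\rceil\le n.\tag{2}$$

The next statement contains [HHM22, Theorem 1.4]. We deduce it in Section 4.

**Theorem 1.4** (Communication complexity of Gap Hamming Distance)**.** *Let $\varepsilon\in(0,\frac23]$ and $n\in\mathbb N$. Then*

*(i) $\mathrm R(\mathrm{GHD}^n_{1-\varepsilon})=2$;*

*(ii) $\mathrm U(\mathrm{GHD}^n_{1-\varepsilon})=\log(2k+1)\pm O(1)=\log n-O(\log(\varepsilon^{-1}))$.*

### 1.4 Learning theory

Half-spaces with margin $\gamma$ are described by the *gap inner product* matrix, defined for $x,y\in\mathbf{S}^{d-1}$ by

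$$\mathbb G^d_\gamma(x,y)=\begin{cases}1&\langle x,y\rangle>\gamma\\-1&\langle x,y\rangle<-\gamma\\ *&\text{otherwise.}\end{cases}$$

The spherical form of the theorem [HHM22, Theorem 1.5] says that this class has no realization in fewer than $d$ dimensions.

**Theorem 1.5** (Sign-rank of Gap Inner Product)**.** *If $d\in\mathbb N$ and $\gamma\in(0,1)$, then $\mathbf{rk}_\pm(\mathbb G^d_\gamma)=d$.*

At $\gamma=1$ there are no valid entries, and the sign-rank is trivially $1$.

The proof in Section 2 streamlines the smoothing argument of [HHM22] and keeps its underlying idea. Our weights are positive exactly on the entries equal to $1$. This removes the separate continuous case, the auxiliary scale, and the passage to a larger margin. For related bounds on approximate realizations, obtained from a convex generalization of Borsuk-Ulam, see Chornomaz, Moran, and Waknine [CMW24].

### 1.5 Dimension reduction

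By the Johnson–Lindenstrauss lemma, an $N\times N$ matrix of constant margin has sign-rank $O(\log N)$ [LMSS07]. The discrete form of the theorem, with $N=2^n$ and $\varepsilon$ fixed, shows that the logarithm is necessary for partial matrices. Its proof, in Section 3, is our main contribution and does not use Theorem 1.5.

**Theorem 1.6** (Sign-rank of Gap Hamming Distance)**.** *Let $\varepsilon\in(0,1)$, $n\in\mathbb N$, and $k=\lceil\varepsilon n/2\rceil-1$. Then*

*(i) $\mathrm m(\mathrm{GHD}^n_{1-\varepsilon})\ge1-2k/n>1-\varepsilon$;*

*(ii) $\mathbf{rk}_\pm(\mathrm{GHD}^n_{1-\varepsilon})=2k+1$.*

*Remark 1.7.* By Eq. (2), part (ii) implies both bounds

$$\Omega\!\left(\frac{\varepsilon n}{\log(\varepsilon^{-1})}\right)\le\mathbf{rk}_\pm(\mathrm{GHD}^n_{1-\varepsilon})\le\lceil\varepsilon n\rceil$$

of [HHM22, Theorem 1.11], in their whole range $\varepsilon\in(0,\frac12)$. That theorem gives the margin as $1-\varepsilon$. Since the promise is a strict inequality on a finite set, this should be read as a lower bound, which is what the application requires.

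## 2 Proof of Theorem 1.5

**Theorem 1.5** (restated)**.** *If $d\in\mathbb N$ and $\gamma\in(0,1)$, then $\mathbf{rk}_\pm(\mathbb G^d_\gamma)=d$.*

*Proof.* The identity maps form a realization in $\mathbb{R}^d$. Suppose that $d\ge2$ and that $\phi,\psi$ is a realization in $\mathbb{R}^{d-1}$. By compactness, there is a finite set $T\subset\mathbf{S}^{d-1}$ such that the open caps $\{u:\langle x,u\rangle>\gamma\}$, for $x\in T$, cover the sphere. The map $F:\mathbf{S}^{d-1}\to\mathbb{R}^{d-1}$ given by

$$F(u):=\sum_{x\in T}\max\{\langle x,u\rangle-\gamma,\,0\}\;\phi(x)$$

is continuous, and at every $u$ at least one weight is positive. Each $x$ with positive weight in $F(u)$ has $\mathbb G^d_\gamma(x,u)=1$, and each $x$ with positive weight in $F(-u)$ has $\mathbb G^d_\gamma(x,u)=-1$. Hence

$$\langle F(u),\psi(u)\rangle>0>\langle F(-u),\psi(u)\rangle$$

for every $u$, contradicting Theorem 1.2. $\square$

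## 3 Proof of Theorem 1.6

**Theorem 1.6** (restated)**.** *Let $\varepsilon\in(0,1)$, $n\in\mathbb N$, and $k=\lceil\varepsilon n/2\rceil-1$. Then*

*(i) $\mathrm m(\mathrm{GHD}^n_{1-\varepsilon})\ge1-2k/n>1-\varepsilon$;*

*(ii) $\mathbf{rk}_\pm(\mathrm{GHD}^n_{1-\varepsilon})=2k+1$.*

For (i), take $\phi(x)=\psi(x)=x/\sqrt n$. The next two claims give (ii).

### 3.1 Upper bound

This is the coordinate projection used in [HHM22, FHV26].

**Claim 3.1.** $\mathbf{rk}_\pm(\mathrm{GHD}^n_{1-\varepsilon})\le2k+1$.

*Proof.* Let $\phi=\psi$ keep the first $2k+1$ coordinates. If $d_H(x,y)\le k$, then $x$ and $y$ agree on a majority of these coordinates, so $\langle\phi(x),\psi(y)\rangle>0$. If $d_H(-x,y)\le k$, they disagree on a majority, and the inner product is negative. $\square$

### 3.2 Lower bound

**Claim 3.2.** $\mathbf{rk}_\pm(\mathrm{GHD}^n_{1-\varepsilon})\ge2k+1$.

*Proof.* Suppose that $k\ge1$ and that $\phi,\psi$ is a realization in $\mathbb{R}^{2k}$. For $u=(u_0,\dots,u_{2k})\in\mathbf{S}^{2k}$, let

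$$p_u(s):=u_0+u_1s+\dots+u_{2k}s^{2k},$$

and let $\delta(u)$ be the $(2k+1)$-st smallest entry of the list $|p_u(1)|,\dots,|p_u(n)|$. Then $\delta(-u)=\delta(u)$, and $\delta(u)>0$ because $p_u$ has at most $2k$ roots. Round the values of $p_u$ at a threshold $t$, and integrate over the threshold:

$$x(u,t):=\big(\operatorname{sgn}(p_u(i)-t)\big)_{i=1}^n,\qquad F(u):=\int_{-\delta(u)}^{\delta(u)}\phi\big(x(u,t)\big)\,dt.$$

The map $F:\mathbf{S}^{2k}\to\mathbb{R}^{2k}$ is continuous by bounded convergence. Indeed, $\phi$ takes finitely many values, $\delta$ is continuous, and $x(\cdot,t)$ is constant near $u$ for every $t\notin\{p_u(1),\dots,p_u(n)\}$.

Fix $u$, and let $t$ increase through the open interval $(-\delta(u),\delta(u))$. Coordinate $i$ of $x(u,t)$ flips at most once, and only if $|p_u(i)|<\delta(u)$. At most $2k$ indices satisfy this inequality. Performing simultaneous flips one at a time, we see that all these strings $x(u,t)$ lie on a path of length at most $2k$ in the cube. Let $y$ be a middle vertex of this path. Then $d_H(x(u,t),y)\le k$, and therefore

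$$\big\langle\phi(x(u,t)),\psi(y)\big\rangle>0>\big\langle\phi(-x(u,t)),\psi(y)\big\rangle\qquad\text{whenever }|t|<\delta(u).\tag{3}$$

For all but finitely many $t$, we have $-x(u,t)=x(-u,-t)$. Integrating Eq. (3) over the symmetric interval $|t|<\delta(u)$ thus gives

$$\langle F(u),\psi(y)\rangle>0>\langle F(-u),\psi(y)\rangle.$$

So $F(u)\ne F(-u)$ for every $u$, contradicting Theorem 1.2. $\square$

## 4 Proof of Theorem 1.4

**Theorem 1.4** (restated)**.** *Let $\varepsilon\in(0,\frac23]$ and $n\in\mathbb N$. Then*

*(i) $\mathrm R(\mathrm{GHD}^n_{1-\varepsilon})=2$;*

*(ii) $\mathrm U(\mathrm{GHD}^n_{1-\varepsilon})=\log(2k+1)\pm O(1)=\log n-O(\log(\varepsilon^{-1}))$.*

*Proof.* For (i), the players choose a shared uniformly random index $i$, exchange $x_i$ and $y_i$, and output $x_iy_i$. On a valid input, the error probability is at most $k/n<\varepsilon/2\le1/3$.

One bit does not suffice. Once the randomness is fixed, the output of a one-bit protocol depends on at most one player's input. For any fixed string $x$, it is then wrong on two of the four valid inputs $(\pm x,\pm x)$. By averaging, one of these inputs has error probability at least $1/2$.

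For (ii), the first equality follows from Theorem 1.6 and Eq. (1), and the second follows from Eq. (2). $\square$

## 5 Concluding remarks

The use of Borsuk-Ulam cannot be replaced by anything weaker, because Theorem 1.5 implies it. Suppose that $F:\mathbf{S}^{d-1}\to\mathbb{R}^{d-1}$ is continuous and that $g(u):=F(u)-F(-u)$ never vanishes. Then $g/\|g\|$ is odd and uniformly continuous. Taking $\phi=\psi=g/\|g\|$ would realize $\mathbb G^d_\gamma$ in $\mathbb{R}^{d-1}$ for $\gamma$ close enough to $1$.

Claim 3.2 reaches the exact value because a realization only needs the averaged strings to lie in a common ball of *radius* $k$. The Vietoris-Rips approach of [FHV26] works with sets of *diameter* at most $k$. Our paths can have diameter $2k$, so we do not recover their bound on the coindex of Vietoris-Rips complexes, which is of independent interest.

Finally, these results concern partial matrices. They do not address the question in [HHM22] of whether total sign matrices of constant margin can have unbounded sign-rank.

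## References

[Bár78] Imre Bárány. A short proof of Kneser's conjecture. *J. Combin. Theory Ser. A*, 25(3):325–326, 1978.

[CMW24] Bogdan Chornomaz, Shay Moran, and Tom Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

[Dja26] Valjakas Djaljapayan. Antipodal paths: a short proof by counting intersections. arXiv:2611.16243, 2026.

[FHV26] Florian Frick, Kaave Hosseini, and Aliaksei Vasileuski. A $\mathbb{Z}_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510; ECCC TR26-056, 2026.

[Gal56] David Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, pages 255–263. Princeton University Press, 1956.

[HHM22] Hamed Hatami, Kaave Hosseini, and Xiang Meng. A Borsuk-Ulam lower bound for sign-rank and its applications. ECCC TR22-130, 2022. Also in STOC 2023. Theorem numbers refer to the ECCC report.

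[LMSS07] Nati Linial, Shahar Mendelson, Gideon Schechtman, and Adi Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463, 2007.

[Lov83] László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[Mat03] Jiří Matoušek. *Using the Borsuk-Ulam Theorem*. Springer, 2003.

[PS86] Ramamohan Paturi and Janos Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33(1):106–123, 1986.

[WY26] Hehui Wu and Ningyuan Yang. A chain-level Borsuk–Ulam obstruction proof of Norine's antipodal-coloring conjecture. arXiv:2607.19276, 2026.
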